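# Blind Deconvolution of Many Signals from a Single Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many unknown signals can be separated from one circular convolution $w*x_1*\cdots*x_r$ of length $L$. The signal $w$ lies in an arbitrary known subspace of dimension $K$, and each $x_i$ lies in its own random subspace of dimension $N$. The case $r=1$ is the model of Ahmed, Recht and Romberg.

We prove that if $w$ is spread out in frequency, a polynomial-time algorithm recovers all the signals once $L\ge C(K+rN)$. The constant does not depend on $r$ and there are no logarithmic factors, so the bound matches the number of unknowns. By contrast, lifting followed by nuclear norm minimization needs $L\gtrsim (N/8)^{r/2}$, regardless of computational cost.

In communications terms, $r$ stations in series can each filter a transmission by a coded message. The receiver can then decode every message, together with an unknown multipath channel, at a constant total rate.

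## 1 Introduction

Ahmed, Recht and Romberg [1] showed that two signals in known subspaces can be separated from their convolution when one subspace is random. This paper asks how many signals a single convolution can hold. Up to a constant factor, the only limit turns out to be the number of unknowns.

The problem is the following. For integers $r\ge1$ and $N\ge2$ we observe

$$y=w*x_1*\cdots*x_r\in\mathbb C^L,\qquad w=Bh,\qquad x_i=C_im_i. \tag{1}$$

The $L\times K$ matrix $B$ is deterministic with orthonormal columns. The $L\times N$ matrices $C_i$ have independent $\mathcal{CN}(0,1/L)$ entries. All these matrices are known. The vectors $h,m_1,\dots,m_r$ are fixed, nonzero and unknown. Each signal can be determined only up to a scalar, so we take $\|m_i\|=1$.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Lambda=1+\log r$. For a tuple $p=(p_1,\dots,p_r)$ of vectors, $\|p\|^2=\sum_i\|p_i\|^2$ and $\|p\|_{\max}=\max_i\|p_i\|$.

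The sine of the angle between the complex lines through $u$ and $v$ is $d(u,v)$. It is a metric on lines. For tuples we set $D(z,m)^2=\sum_id(z_i,m_i)^2$.

The letter $z$ denotes a tuple of unit vectors, and $P_i=I-z_iz_i^*$. If $d_i=d(z_i,m_i)<1$, there is a unique $p_i^\star\perp z_i$ such that $m_i$ is parallel to $z_i+p_i^\star$. We often use

$$\|p_i^\star\|=\frac{d_i}{\sqrt{1-d_i^2}},\qquad d(z_i+p_i,z_i+p_i')\le\|p_i-p_i'\|\quad\text{for }p_i,p_i'\perp z_i. \tag{2}$$

Constants $C,c>0$ may change from line to line. They depend only on the flatness bound $\mu$ in (4).

### 1.2 Tensor observations

Let $F$ be the unitary DFT matrix, $\hat y=Fy$ and $\hat w=Fw$. Let $b_\ell^*$ and $c_{i\ell}^*$ be the rows of $FB$ and $\sqrt L\,FC_i$. The $c_{i\ell}$ are independent $\mathcal{CN}(0,I)$ vectors, and (1) becomes

$$\hat y_\ell=\hat w_\ell\prod_{i=1}^rc_{i\ell}^*m_i,\qquad \hat w_\ell=b_\ell^*h. \tag{3}$$

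Thus $\hat y_\ell=\langle X_0,A_\ell\rangle$ is linear in the tensor $X_0=h\otimes m_1\otimes\cdots\otimes m_r$, where $A_\ell=b_\ell\otimes c_{1\ell}\otimes\cdots\otimes c_{r\ell}$. For $r=1$ this is the lifting used in [1].

Our only assumption is a known bound on the coherence $\mu_h$ of [1]:

$$\mu_h^2=L\,\|\hat w\|_\infty^2/\|\hat w\|^2\le\mu^2. \tag{4}$$

### 1.3 Recovery algorithm

Phase I takes logarithms in (3) and locates the $m_i$ approximately. Phase II finishes with a sequence of convex programs. The constants $\theta,\varepsilon_0,\delta_0,\delta_1$ depend only on $\mu$ and are fixed in Section 2.1. Set

$$\beta=\frac1{4\mu^4},\qquad \varepsilon_t=(1-\theta)^t\varepsilon_0,\qquad E_0=\frac{\delta_0}{\sqrt\Lambda},\qquad E_1=\frac{\delta_1}{\Lambda}.$$

**Batches.** Permute the frequencies uniformly at random and group them in consecutive pairs $(\ell,\ell')$. A *batch* is a set of pairs, indexed by their first members. Form disjoint batches $\Gamma_A,\Gamma_B,\Gamma_C,\Gamma_D$ of $n=\lfloor L/10\rfloor$ pairs each, and $\Gamma_0,\Gamma_1,\dots$ with $|\Gamma_t|=\lfloor L\sqrt{\varepsilon_t}\rfloor$.

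**Phase I.** The residual of $z$ on a pair is

$$\rho_\ell(z)=\log\Big|\frac{\hat y_\ell}{\hat y_{\ell'}}\Big|-\sum_i\log\Big|\frac{c_{i\ell}^*z_i}{c_{i\ell'}^*z_i}\Big|.$$

For a scale $\varepsilon\in(0,1]$ put

$$\sigma=1+\varepsilon\sqrt{r\log(\mathrm e/\varepsilon)},\qquad \psi(x)=\frac{\mathbf 1\{|x|\ge\varepsilon^{1/4}\}}{\bar x},\qquad \kappa=\int_{\sqrt\varepsilon}^\infty\frac{\mathrm e^{-u}}u\,du\asymp\log(\mathrm e/\varepsilon).$$

Note that $\kappa=\mathbb E|\psi(x)|^2$ for $x\sim\mathcal{CN}(0,1)$. On a batch $\Gamma$ define

$$S_i(z)=\frac1{|\Gamma|}\sum_{\ell\in\Gamma}\tanh\Big(\frac{\rho_\ell(z)+\log|c_{i\ell}^*z_i|}{\sigma}\Big)\,(c_{i\ell}c_{i\ell}^*-I),$$

$$G_i(z)=\frac{\sigma}{\kappa|\Gamma|}\sum_{\ell\in\Gamma}\tanh\Big(\frac{\rho_\ell(z)}\sigma\Big)\,\psi(c_{i\ell}^*z_i)\,P_ic_{i\ell}.$$

Pairs with $\hat y_\ell\hat y_{\ell'}=0$ contribute zero to both sums.

We also need a rounding map $Q_\eta$ on unit vectors. It rotates the phase so that the first coordinate of largest modulus is positive, rounds all real and imaginary parts to multiples of $\eta/\sqrt N$, and normalizes.

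Start from any $z$. Compute the $S_i(z)$ on $\Gamma_A$ with $\varepsilon=1$, and replace each $z_i$ by a top eigenvector of $S_i(z)$. Then for $t=0,1,\dots$, with $\varepsilon=\varepsilon_t$:

1. *Repair.* Let $u_i$ be a top eigenvector of $S_i(z)$, computed on $\Gamma_t$. Replace $z_i$ by $u_i$ whenever $d(z_i,u_i)>2\sqrt\varepsilon$. If $\varepsilon\sqrt r\le E_0/4$, end Phase I.
2. *Round.* Replace each $z_i$ by $Q_{\theta\varepsilon}(z_i)$.
3. *Correct.* Compute $G(z)$ on $\Gamma_B$, and replace each $z_i$ by the normalization of $z_i+G_i(z)$.

**Phase II.** A *run* takes a tuple $z$, a batch $\Gamma$ and a convex set

$$\mathcal P=\{p:\ p_i\perp z_i,\ \|p\|\le E,\ \|p\|_{\max}\le\zeta\}.$$

Write $x_{i\ell}=c_{i\ell}^*z_i$, $a_{i\ell}=P_ic_{i\ell}/\bar x_{i\ell}$ and $a_\ell^*p=\sum_ia_{i\ell}^*p_i$. Define

$$T_\ell(p)=|a_\ell^*p|+\Big(\sum_i|a_{i\ell}^*p_i|^2\Big)^{1/2},\qquad q_\ell(p)=\frac{\hat y_\ell}{\prod_ic_{i\ell}^*(z_i+p_i)},$$

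$$\Omega=\Big\{\ell\in\Gamma:\ \max_i|x_{i\ell}|^{-2}\le8r,\ \ \sum_i|x_{i\ell}|^{-2}\le32r\Lambda\Big\}.$$

Let $R$ be $8\mu$ times the $\lceil\beta n/16\rceil$-th largest of the numbers $|q_\ell(0)|$, $\ell\in\Omega$. If there are too few of them, the run returns $z$. Let $\tilde q_\ell(p)$ be the projection of $q_\ell(p)$ onto the disc of radius $R$ about $0$.

Starting from $p=0$, each step replaces $p$ by a minimizer $p'$ of the second-order cone program

$$\min_{p'\in\mathcal P,\ h'\in\mathbb C^K}\ \sum_{\ell\in\Omega,\ T_\ell(p)\le1/2}\Big|\tilde q_\ell(p)\big(1-a_\ell^*(p'-p)\big)-b_\ell^*h'\Big|. \tag{5}$$

The run returns the normalized vectors $z_i+p_i$.

The first run starts from the output of Phase I. It uses $\Gamma_C$, $E=E_0$ and $\zeta=3r^{-1/4}$, and makes $\lceil\log_2(4\sqrt\Lambda)\rceil$ steps. The second run starts from the output of the first and uses $\Gamma_D$, $E=E_1$ and $\zeta=\infty$. Its output after $k$ steps is $z^{(k)}$.

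### 1.4 Main results

**Theorem 1.** *For each $\mu\ge1$ there are constants $C_\mu,c_\mu>0$ with the following property. Suppose that $w=Bh$ satisfies (4) and*

$$L\ge C_\mu\,(K+rN). \tag{6}$$

*Then with probability at least $1-\mathrm e^{-c_\mu L/r}$, over the codes and the permutation,*

$$D(z^{(k)},m)\le2^{-k}\qquad\text{for all }k\ge0.$$

The factors $c_{i\ell}^*m_i$ are almost surely nonzero, so division in (3) then recovers $w$. Computing $z^{(k)}$ takes $O(\Lambda)$ rounds of Phase I and $O(1+\log\Lambda)+k$ programs (5).

Condition (6) is optimal up to the constant. With the scalars fixed, (3) is a polynomial map from $\mathbb C^{K+r(N-1)}$ to $\mathbb C^L$. If $L<K+r(N-1)$, no point of any fiber is isolated.

The proof uses only (3), so it also covers the real codes of [1]. In that case keep the frequencies strictly between zero and Nyquist. Their rows are independent complex Gaussians, and (4) holds on them with $2\mu$ in place of $\mu$.

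The same algorithm is stable when $w$ is only close to its subspace.

**Theorem 2.** *Let $w$ be any fixed nonzero vector satisfying (4), and put*

$$\nu=\min_{h}\frac{\|\hat w-FBh\|_1}{L\|\hat w\|_\infty}.$$

*Under (6), with the same probability, $D(z^{(k)},m)\le2^{-k}+C_\mu\nu$ for all $k\ge0$.*

This covers model mismatch and relative errors in $\hat y$ that are independent of the codes. It does not cover additive noise at the receiver.

The last theorem explains why we do not lift. The tensor nuclear norm $\|X\|_*$ is the least sum of norms of rank-one terms that add up to $X$. It is NP-hard to compute [8], but even an oracle for it would not help.

**Theorem 3.** *In the complex model (3), the probability that $X_0$ minimizes $\|X\|_*$ subject to $\langle X,A_\ell\rangle=\hat y_\ell$, $\ell=1,\dots,L$, is at most $33L^2(8/N)^r$.*

### 1.5 Relationship to phase retrieval

Seen from one factor, $\log|\hat y_\ell|$ is a phaseless measurement of $m_i$, and the other factors add noise of variance $O(r)$. A spectral method for phase retrieval therefore gives constant accuracy from $O(rN)$ samples. The phases of $\hat y$ become useful only when the errors of all the factors together are small. Crossing this gap would naively cost two factors of $\log r$.

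The first comes from the singularity of the logarithm. An error $\varepsilon$ in one factor creates a residual of variance $\varepsilon^2\log(1/\varepsilon)$. The singular weight $\psi$ gains the same logarithm in signal-to-noise ratio, so the two cancel.

The second comes from the number of rounds, each of which needs on the order of $rN$ samples. We reuse one batch for all rounds, and rounding makes a union bound possible. That bound controls only the average error over the factors. The repair step controls individual factors, and its accuracy $\sqrt\varepsilon$ is so coarse that its fresh batches have summable sizes.

### 1.6 Application: Relay chains with random codes

Suppose that a pulse crosses a channel with $K$ known delays and then passes through $r$ relays. Relay $i$ adds its message by filtering what it receives with the codeword $C_im_i$. No relay decodes and no pilots are sent. By Theorem 1, the receiver recovers all $r$ messages and the channel from one block of length $O(K+rN)$.

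Taking $K=1$ and $\hat w$ constant gives a statement about tensors. A rank-one tensor of any order $r$ can be recovered efficiently from $O(rN)$ rank-one complex Gaussian measurements.

### 1.7 Other related work

For two signals, [1] requires $L\gtrsim(\mu_{\max}^2K+\mu_h^2N)\log^3L$, where $\mu_{\max}$ is a coherence of $B$. Li, Ling, Strohmer and Wei [12] gave a nonconvex method with two logarithms. Pinilla and Egiazarian [17] recently obtained $L\gtrsim\mu^2(K\log K+N)+\mu_{\max}^2K\log K$. With two Gaussian subspaces, linear sample size is known [5], and the phaseless problem is treated in [2]. Blind demixing [9, 13] concerns a sum of many two-fold convolutions, which is still bilinear. Unlike [1, 12, 17], we do not track the dependence on $\mu$.

For three or more factors, the closest work is by Malgouyres and Landsberg [14]. They use a tensor lifting to characterize identifiability and stability of structured matrix products, including convolutions, and they leave provably efficient algorithms open. Rank-one sketches of tensors of order three are studied in [19]. We know of no earlier efficient recovery guarantee for (1) with $r\ge2$.

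Several ingredients are borrowed. Taking logarithms is homomorphic filtering [16], and refitting additive components against a common residual is backfitting [4]. The matrices $S_i$ follow the spectral estimators of [11, 15]. Rounding in order to reuse data is a description-length argument [7]. Program (5) is a variant of the prox-linear step in [5], and its analysis uses the small-ball method [10].

## 2 Proof of main theorems

Theorem 1 is the case $\nu=0$ of Theorem 2. We give the argument first, using four key lemmas that are stated in Section 2.5 and proved in Section 4.

### 2.1 Constants and batches

Lemma 2 supplies constants $\gamma,\varepsilon_*$ and Lemma 4 supplies $C_1,c_1$, all depending on $\mu$ alone. Set

$$\theta=\gamma/5,\qquad\varepsilon_0=\min\{\varepsilon_*,(\theta/40)^2\},\qquad\delta_1=\min\{1/2,\ 1/(2C_1),\ \sqrt{c_1}\}.$$

Choose $c_2>0$ so that

$$\max\Big\{1,\ \log\frac{\delta_1^2\sqrt r}{144\Lambda^2}\Big\}\ge c_2^2\Lambda\qquad\text{for all }r\ge1, \tag{7}$$

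and put $\delta_0=\min\{\varepsilon_0,\delta_1,c_2/(2C_1)\}$. The constant $C_\mu$ is chosen last. Since $\sum_t\sqrt{\varepsilon_t}\le2\sqrt{\varepsilon_0}/\theta\le1/20$, there are enough pairs for all the batches.

Every scale $\varepsilon=\varepsilon_t$ that is used is at least $\delta_0/(8\sqrt{r\Lambda})$. Hence there are at most $C\Lambda$ rounds, and in each of them

$$\sqrt\varepsilon\ge c/\sqrt r,\qquad\sigma^2\le Cr\varepsilon^2\log(\mathrm e/\varepsilon). \tag{8}$$

Call a frequency *strong* if $|\hat w_\ell|\ge\|\hat w\|_\infty/(2\mu)$, and call a pair strong if both members are. Call a batch *regular* if at least a fraction $\beta$ of its pairs are strong.

By (4), at least $3L/(4\mu^2)$ frequencies are strong. Each pair is therefore strong with probability at least $2\beta$. Reveal the positions of a batch $\Gamma$ one at a time. Azuma's inequality shows that $\Gamma$ is regular except with probability $\mathrm e^{-c|\Gamma|}$. By (8), all batches in use are regular except with probability $C\Lambda\mathrm e^{-cL/\sqrt r}$.

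We fix such a permutation. The data in different batches are then independent.

### 2.2 Phase I: Reaching a neighborhood of the solution

We show by induction that round $t$ begins with

$$D(z,m)\le\varepsilon_t\sqrt r. \tag{9}$$

For $t=0$, apply Lemma 1 on $\Gamma_A$ with $\varepsilon=1$ and $a=\varepsilon_0/2$. Each factor has error above $\varepsilon_0/2$ with probability at most $2\mathrm e^{-cL/r}$. By Markov's inequality, at most $\varepsilon_0^2r/4$ factors do, except with probability $C\mathrm e^{-cL/r}$. Since $d\le1$, this gives (9).

Now assume (9) and write $\varepsilon=\varepsilon_t$. Call $i$ *good* if $d(u_i,m_i)\le\sqrt\varepsilon$, and *bad* otherwise. The tuple $z$ is independent of $\Gamma_t$, and (8) gives

$$\frac{|\Gamma_t|\,\varepsilon}{\sigma^2}\ge\frac{cL}{r\sqrt\varepsilon\,\log(\mathrm e/\varepsilon)}\ge\frac{cL}r\,\varepsilon^{-1/4}.$$

By Lemma 1, (6) and Markov's inequality, there are at most $\theta^2\varepsilon^2r$ bad indices, except with probability

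$$2\theta^{-2}\varepsilon^{-2}\exp\big(-c(L/r)\varepsilon^{-1/4}\big).$$

These probabilities sum over $t$ to at most $C\mathrm e^{-cL/r}$.

A good factor is replaced only if its error exceeds $\sqrt\varepsilon$. So repair does not increase the error of a good factor, and leaves it at most $3\sqrt\varepsilon$. After repair, $D(z,m)\le(1+\theta)\varepsilon\sqrt r$.

Rounding moves each factor by at most $\theta\varepsilon$ (Lemma 6). It produces a tuple in the set $\mathcal Z_\varepsilon$ of Lemma 3, with $D(z,m)\le(1+2\theta)\varepsilon\sqrt r$ and with error at most $4\sqrt\varepsilon$ on each good factor.

For the correction step, use (2) and Lemmas 2 and 3 on the good factors, and $d\le1$ on the bad ones. The new distance is at most

$$\big[(1-\gamma)(1+2\theta)+\theta+\theta\big]\varepsilon\sqrt r\le(1-\theta)\varepsilon\sqrt r.$$

This proves (9) for $t+1$.

In the last round $\theta^2\varepsilon^2r<1$, so no index is bad. Phase I thus ends with $D(z,m)\le E_0/2$ and $\max_id(z_i,m_i)\le\frac32r^{-1/4}$. By (2),

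$$\|p^\star\|\le E_0,\qquad\|p^\star\|_{\max}\le3r^{-1/4}. \tag{10}$$

### 2.3 Theorems 1 and 2: Convergence and stability

The two runs move the estimate by at most $E_0+E_1$ in total. Hence $D(z^{(k)},m)\le3/\sqrt\Lambda$ for every $k$. This proves Theorem 2 unless

$$\nu\le\frac{c_2\delta_1}{8C_1\sqrt\Lambda},$$

which we now assume.

By (10), Lemma 4 applies to the first run. Let $v$ and $v'$ be the errors before and after a step, so that $\|v'\|_{\max}\le6r^{-1/4}$. If $\|v'\|\ge E_1/2$, then (7) gives $\lambda(v')\ge c_2\sqrt\Lambda$, with $\lambda$ as in (11). Therefore (12) yields

$$\|v'\|\le\max\{E_1/2,\ \|v\|/2+E_1/8\}.$$

After $j$ steps the error is at most $\max\{E_1/2,\ 2^{-j}E_0+E_1/4\}$. Since $E_0/E_1\le\sqrt\Lambda$, the first run ends with $D(z,m)\le E_1/2$.

By (2), the vector $p^\star$ of the second run has $\|p^\star\|\le E_1$. Lemma 4 applies again, and $\lambda\ge1$ gives

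$$\|v'\|\le\|v\|/2+C_1\nu.$$

Hence $D(z^{(k)},m)\le2^{-k}+2C_1\nu$.

The total failure probability is at most $C\mathrm e^{-cL/r}+C\Lambda\mathrm e^{-cL/\sqrt r}$. Under (6) with $C_\mu$ large, this is at most $\mathrm e^{-c_\mu L/r}$. ∎

### 2.4 Theorem 3: Failure of the nuclear norm

Normalize $\|h\|=1$. If $X_0$ is a minimizer, duality gives a tensor $Y$ in the span of the $A_\ell$ with $\langle X_0,Y\rangle=1$ and $|\langle X,Y\rangle|\le1$ for every rank-one $X$ of unit norm. Fix the first factor of $X$ to be $h$. We obtain scalars $\alpha_k$ such that

$$\sum_k\alpha_k\prod_ic_{ik}^*m_i=1,\qquad\Big|\sum_k\alpha_k\prod_ic_{ik}^*u_i\Big|\le1\quad\text{for all unit }u_1,\dots,u_r.$$

Define

$$H_\ell=\prod_i\|c_{i\ell}\|,\qquad W_0=\sum_k\prod_i|c_{ik}^*m_i|,\qquad W_\ell=\sum_{k\ne\ell}\prod_i\frac{|c_{ik}^*c_{i\ell}|}{\|c_{i\ell}\|}.$$

Choose $\ell$ with $|\alpha_\ell|$ largest, and take $u_i=c_{i\ell}/\|c_{i\ell}\|$. Then $|\alpha_\ell|(H_\ell-W_\ell)\le1\le|\alpha_\ell|W_0$. So optimality of $X_0$ forces $H_\ell\le W_0+W_\ell$ for some $\ell$.

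Put $M=(N/8)^{r/2}$. The theorem is trivial if $L>M/4$, so assume $L\le M/4$. The sum $W_0$ consists of $L$ independent variables with second moment $1$. The same holds for $W_\ell$, with $L-1$ terms, given the $c_{i\ell}$. By Chebyshev's inequality, each of these $L+1$ sums reaches $M/2$ with probability at most $16L/M^2$.

Next, $\mathbb E\|c_{i\ell}\|^{-N}=\Gamma(N/2)/\Gamma(N)\le(2/N)^{N/2}$. By Markov's inequality,

$$\mathbb P\{H_\ell\le M\}\le M^N(2/N)^{rN/2}=2^{-rN}\le M^{-2}.$$

A union bound gives $(16L(L+1)+L)/M^2\le33L^2/M^2$. ∎

### 2.5 Key lemmas

In all four lemmas the batch is regular and (6) holds. The first two concern a fixed tuple $z$ with $D(z,m)\le2\varepsilon\sqrt r$.

**Lemma 1 (Spectral estimate).** *For $0<a\le1$, a top eigenvector $u_i$ of $S_i(z)$ satisfies*

$$\mathbb P\{d(u_i,m_i)>a\}\le2\exp\big(5N-c|\Gamma|a^2/\sigma^2\big).$$

**Lemma 2 (Mean of the correction).** *There are $\gamma,\varepsilon_*\in(0,1/4]$, depending only on $\mu$, such that if $\varepsilon\le\varepsilon_*$ and $d(z_i,m_i)\le4\sqrt\varepsilon$, then*

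$$\|p_i^\star-\mathbb EG_i(z)\|\le(1-\gamma)\,d(z_i,m_i).$$

The third lemma allows $\Gamma_B$ to be reused.

**Lemma 3 (Uniform deviation).** *Let $\varepsilon$ satisfy (8), and let $\mathcal Z_\varepsilon=\{Q_{\theta\varepsilon}(z):D(z,m)\le2\varepsilon\sqrt r\}$. With probability at least $1-2\mathrm e^{-cL/\sqrt r}$, on the batch $\Gamma_B$,*

$$\|G(z)-\mathbb EG(z)\|\le\theta\varepsilon\sqrt r\qquad\text{for all }z\in\mathcal Z_\varepsilon.$$

The last lemma is strongest when the error is spread over many factors. For a tuple $v\ne0$ define

$$\lambda(v)=\sqrt{1+\log\big(\|v\|^2/\|v\|_{\max}^2\big)}, \tag{11}$$

and set $\lambda(0)=1$.

**Lemma 4 (One convex step).** *There are $C_1,c_1>0$, depending only on $\mu$, with the following property. Consider a run whose input $z$ is independent of its batch, with $p^\star\in\mathcal P$ and $\Lambda E^2\le c_1$. With probability at least $1-C\mathrm e^{-cL/r}$, for every $p\in\mathcal P$ and every minimizer $p'$ of (5), the errors $v=p^\star-p$ and $v'=p^\star-p'$ obey*

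$$\lambda(v')\,\|v'\|\le C_1\big(\Lambda E\|v\|+\nu\big). \tag{12}$$

## 3 Concentration inequalities

Constants in this section are absolute. The first statement collects the standard Bernstein and Chernoff bounds; see [18, Chapter 2].

**Proposition 1.** *Let $Y_1,\dots,Y_n$ be independent.*

*(a) If their subexponential norms are bounded by an absolute constant, then $\mathbb P\{|\sum(Y_\ell-\mathbb EY_\ell)|>nt\}\le2\mathrm e^{-cnt^2}$ for $0<t\le1$.*

*(b) If $0\le Y_\ell\le b$ and $\sum\mathbb EY_\ell\le M$, then $\mathbb P\{\sum Y_\ell>2M\}\le\mathrm e^{-M/(3b)}$.*

The next is the bound of Bandeira and van Handel [3, Theorem 3.1], applied to real and imaginary parts and combined with Gaussian concentration.

**Proposition 2.** *Let $A$ have $k$ columns and independent $\mathcal{CN}(0,s_{\ell j}^2)$ entries. Let $s_1^2$ and $s_2^2$ bound the row and column sums of $(s_{\ell j}^2)$, and let $s_*\ge\max s_{\ell j}$. With probability at least $1-2\mathrm e^{-t}$,*

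$$\|A\|\le C\big(s_1+s_2+s_*\sqrt{\log k+t}\big).$$

The third is the Vapnik–Chervonenkis bound [18, Section 8.3] for complements of slabs, followed by the bounded differences inequality. Its proof by symmetrization needs only independence.

**Proposition 3.** *Let $X_1,\dots,X_n\in\mathbb R^k$ be independent, and let $Z(f,t)=\#\{\ell:|\langle X_\ell,f\rangle|\ge t\}$. With probability at least $1-\mathrm e^{-2u^2/n}$,*

$$\sup_{f,t}|Z(f,t)-\mathbb EZ(f,t)|\le C\sqrt{kn}+u.$$

Finally we need a self-normalized bound in the style of [6].

**Proposition 4.** *Let $(Y_\ell,J_\ell,V_\ell)$, $\ell\le n$, be independent real triples. Suppose that $J_\ell\sim N(0,V_\ell/2)$ given $V_\ell$, that $\mathbb EV_\ell=\kappa$, and that $|Y_\ell|\le\sigma|J_\ell|$. Then for $t>0$,*

$$\mathbb P\Big\{\sum(Y_\ell-\mathbb EY_\ell)\ge t,\ \ \sum V_\ell\le2n\kappa\Big\}\le\exp\Big(-\frac{t^2}{12\sigma^2n\kappa}\Big).$$

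*Proof.* Drop the index and let primes denote an independent copy. By symmetry and the inequality $\cosh(|a|+|b|)\le\cosh2a\,\cosh2b$,

$$\mathbb E\,\mathrm e^{s(Y-Y')-s^2\sigma^2(V+V')}\le\Big(\mathbb E\big[\cosh(2s\sigma J)\,\mathrm e^{-s^2\sigma^2V}\big]\Big)^2=1.$$

Jensen's inequality in the copy gives $\mathbb E\,\mathrm e^{s(Y-\mathbb EY)-s^2\sigma^2(V+\kappa)}\le1$. Multiplying over $\ell$ and applying Markov's inequality bounds the probability by $\mathrm e^{-st+3s^2\sigma^2n\kappa}$. Now optimize over $s>0$. ∎

## 4 Proof of key lemmas

Lemmas 1 and 2 share a decomposition. Put $\Delta_{i\ell}=\log|c_{i\ell}^*m_i|-\log|c_{i\ell}^*z_i|$. Almost surely, the pairs that contribute are those with $\hat w_\ell\hat w_{\ell'}\ne0$. On such a pair,

$$\rho_\ell(z)=U_\ell+\Delta_{i\ell},\qquad U_\ell=\log\Big|\frac{\hat w_\ell}{\hat w_{\ell'}}\Big|+\sum_{j\ne i}\Delta_{j\ell}-\sum_j\Delta_{j\ell'},$$

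and $U_\ell$ is independent of $c_{i\ell}$.

The $\Delta$'s are independent and centered. Their variances are bounded in Lemma 5 by $Cd^2\log(\mathrm e/d)$, which is increasing and concave as a function of $d^2\in[0,1]$. Since $D(z,m)\le2\varepsilon\sqrt r$, a strong pair has

$$\mathbb EU_\ell^2\le\log^2(2\mu)+Cr\varepsilon^2\log(\mathrm e/\varepsilon)\le C\sigma^2,\qquad\text{so}\qquad\mathbb P\{|U_\ell|\le C\sigma\}\ge\tfrac12. \tag{13}$$

### 4.1 Proof of Lemma 1

The argument of $\tanh$ in $S_i$ is $(U_\ell+\log|x|)/\sigma$, where $x=c_{i\ell}^*m_i$. The function $f_\ell(t)=\mathbb E\tanh((U_\ell+\log t)/\sigma)$ is increasing. The part of $c_{i\ell}$ orthogonal to $m_i$ is independent of $(x,U_\ell)$. So the $\ell$-th summand has mean $g_\ell m_im_i^*$, where, with $x'$ an independent copy of $x$,

$$g_\ell=\mathbb E\big[f_\ell(|x|)(|x|^2-1)\big]=\tfrac12\mathbb E\big[(f_\ell(|x|)-f_\ell(|x'|))(|x|^2-|x'|^2)\big]\ge0.$$

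For a strong pair, (13) gives $f_\ell(2)-f_\ell(1)\ge c/\sigma$. Restricting to the event $|x|\ge2$, $|x'|\le1$ shows that $g_\ell\ge c/\sigma$. By regularity, $\mathbb ES_i=g\,m_im_i^*$ with $g\ge c/\sigma$.

Apply Proposition 1(a) to $u^*S_iu$, for $u$ in a $1/4$-net of the unit sphere of size at most $9^{2N}$. For $t\le1$ this gives

$$\mathbb P\{\|S_i-\mathbb ES_i\|>t\}\le2\exp(5N-c|\Gamma|t^2).$$

The Davis–Kahan bound $d(u_i,m_i)\le2\|S_i-\mathbb ES_i\|/g$, with $t=ca/\sigma$, finishes the proof. ∎

### 4.2 Proof of Lemma 2

Let $s=\|p_i^\star\|$. If $s=0$, then $\Delta_{i\ell}=0$ and $\mathbb EG_i=0$. Otherwise, for small $\varepsilon_*$,

$$0<s\le(1+16\varepsilon)\,d(z_i,m_i)\le5\sqrt\varepsilon\le\varepsilon^{1/4}.$$

Fix a contributing pair and drop the indices $i,\ell$. Put $x=c^*z$ and $\xi=c^*p^\star/s$. Then $Pc$ equals $\bar\xi\,p^\star/s$ plus a centered vector independent of $(U,x,\xi)$. Since $\sigma\ge1$, Taylor's theorem gives

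$$\sigma\tanh\frac{U+\Delta}\sigma=\sigma\tanh\frac U\sigma+\Delta\,\operatorname{sech}^2\frac U\sigma+\mathcal R,\qquad|\mathcal R|\le\Delta^2.$$

All three terms are functions of $(U,x,\xi)$. We multiply each by $\psi(x)Pc/\kappa$ and take expectations.

The first term gives zero. By Lemma 5, the second gives

$$\mathbb E\operatorname{sech}^2\frac U\sigma\cdot\frac{\mathbb E\big[|\psi(x)|^2(1-\mathrm e^{-|x|^2/s^2})\big]}{2\kappa}\cdot p^\star.$$

The middle factor lies in $[1/4,1/2]$, because $|x|\ge s$ wherever $\psi(x)\ne0$. The first factor lies in $[0,1]$, and by (13) it is at least $c$ on strong pairs.

By Lemma 5 again, the third term gives a vector of norm at most

$$\frac{\varepsilon^{-1/4}}{\kappa}\,\mathbb E\big[\Delta^2|\xi|\big]\le\frac{C\varepsilon^{-1/4}s^2\log(\mathrm e/s)}{\kappa}\le C\varepsilon^{1/4}s.$$

Averaging over the regular batch, we find $\|\mathbb EG_i-g\,p_i^\star\|\le C\varepsilon^{1/4}s$ for some $g\in[2\gamma,1/2]$, where $\gamma>0$ depends only on $\mu$. Hence

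$$\|p_i^\star-\mathbb EG_i\|\le(1-2\gamma+C\varepsilon^{1/4})(1+16\varepsilon)\,d(z_i,m_i).$$

The lemma follows by taking $\varepsilon_*$ small. ∎

### 4.3 Proof of Lemma 3

We first control the weights, one factor at a time. For a fixed unit vector $u$, Proposition 1(b) with $b=\varepsilon^{-1/2}$ shows that

$$\sum_{\ell\in\Gamma_B}|\psi(c_{i\ell}^*u)|^2\le2n\kappa \tag{14}$$

fails with probability at most $\exp(-n\kappa\sqrt\varepsilon/3)$. By (8), this is at most $\exp(-cL\kappa/\sqrt r)$. By Lemma 6, $Q_{\theta\varepsilon}$ takes at most $\mathrm e^{CN\kappa}$ values. Also $L/\sqrt r\ge C_\mu\sqrt r\,N$. So (14) holds for all $i$ and all these values of $u$, except with probability $\mathrm e^{-cL/\sqrt r}$.

Now fix $z\in\mathcal Z_\varepsilon$ and a tuple $v$ with $v_i\perp z_i$ and $\|v\|=1$. Put

$$J_\ell=\operatorname{Re}\sum_i\psi(c_{i\ell}^*z_i)\,v_i^*c_{i\ell},\qquad V_\ell=\sum_i\|v_i\|^2|\psi(c_{i\ell}^*z_i)|^2.$$

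Let $Y_\ell=\sigma\tanh(\rho_\ell(z)/\sigma)J_\ell$ on contributing pairs, and $Y_\ell=0$ on the others. Then $\operatorname{Re}\langle G(z),v\rangle=(n\kappa)^{-1}\sum_\ell Y_\ell$.

Given the numbers $c_{i\ell}^*z_i$, the variable $J_\ell$ is $N(0,V_\ell/2)$. Moreover (14) implies $\sum V_\ell\le2n\kappa$. Apply Proposition 4 with $t=n\kappa\theta\varepsilon\sqrt r/2$. The probability that (14) holds and $\operatorname{Re}\langle G-\mathbb EG,v\rangle\ge\theta\varepsilon\sqrt r/2$ is at most

$$\exp\Big(-\frac{n\kappa\theta^2\varepsilon^2r}{48\sigma^2}\Big)\le\mathrm e^{-cL}.$$

The last step uses (8); here $\kappa$ cancels the logarithm in $\sigma^2$.

By Lemma 6, $|\mathcal Z_\varepsilon|\le\mathrm e^{CrN}$. For each $z$, a $1/2$-net of directions $v$ has at most $5^{2rN}$ points. A union bound and (6) complete the proof. ∎

### 4.4 Proof of Lemma 4

Condition on $z$. Absorb into $\hat w$ the scalars that relate $m_i$ to $z_i+p_i^\star$. The iterates do not change when $\hat y$ is multiplied by a nonzero scalar, so we may assume $\|\hat w\|_\infty=1$. Then

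$$q_\ell(p)=\hat w_\ell\prod_i\frac{1+a_{i\ell}^*p_i^\star}{1+a_{i\ell}^*p_i}, \tag{15}$$

and some $h^\star$ satisfies $\sum_\ell|\hat w_\ell-b_\ell^*h^\star|=\nu L$. All tuples $v$ below have $v_i\perp z_i$.

*An upper bound.* Let $A$ be the matrix with rows $a_\ell^*$, $\ell\in\Omega$, written in orthonormal bases of the spaces $z_i^\perp$. Given the $x_{i\ell}$, its entries are independent complex Gaussians with variances $|x_{i\ell}|^{-2}\le8r$. The row sums of these variances are at most $32rN\Lambda$.

For the column sums, note that

$$\mathbb E\big[|x_{i\ell}|^{-2}\mathbf 1\{|x_{i\ell}|^{-2}\le8r\}\big]\le1+\log 8r\le4\Lambda. \tag{16}$$

By Proposition 1(b), all column sums are at most $8n\Lambda$, except with probability $r\mathrm e^{-n\Lambda/(6r)}\le\mathrm e^{-cL/r}$. Since $r\log(rN)\le Cn\Lambda$, Proposition 2 with $t=n/r$ gives $\|A\|^2\le Cn\Lambda$. Applying this to $v$, and to each component of $v$ separately, we get

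$$\sum_{\ell\in\Omega}T_\ell(v)^2\le Cn\Lambda\|v\|^2\qquad\text{for all }v. \tag{17}$$

*A lower bound.* A union bound, (16) and Markov's inequality give $\mathbb P\{\ell\in\Omega\}\ge3/4$. Fix $v\ne0$ and $g\in\mathbb C^K$. Given the $x_{i\ell}$, the variable $a_\ell^*v$ is complex Gaussian with variance $\sum_i\|v_i\|^2|x_{i\ell}|^{-2}$. By Lemma 7, this variance is at least $\lambda(v)^2\|v\|^2/20$ with probability at least $3/4$. So for each strong $\ell$,

$$\mathbb P\big\{\ell\in\Omega,\ \ |\operatorname{Re}(\hat w_\ell\,a_\ell^*v-b_\ell^*g)|\ge c\lambda(v)\|v\|\big\}\ge\tfrac14.$$

Apply Proposition 3 to the vectors $\mathbf 1\{\ell\in\Omega,\ \ell\text{ strong}\}\,(\overline{\hat w_\ell}\,a_\ell,\ b_\ell)$, which have real dimension at most $2(rN+K)$. By (6) and regularity, except with probability $\mathrm e^{-cn}$,

$$\#\big\{\text{strong }\ell\in\Omega:\ |\hat w_\ell\,a_\ell^*v-b_\ell^*g|\ge c\lambda(v)\|v\|\big\}\ge\beta n/8\qquad\text{for all }v\ne0\text{ and all }g. \tag{18}$$

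The rest of the proof is deterministic, given (17) and (18).

*The clipping radius.* Let $c_0\le1/2$ be the constant of Lemma 8. If $c_1$ is small, (17) gives

$$\#\{\ell\in\Omega:T_\ell(p)>c_0\}\le Cn\Lambda E^2\le\beta n/32\qquad\text{for all }p\in\mathcal P. \tag{19}$$

Where $T_\ell(p^\star)\le c_0$, Lemma 8 and (15) give $|\hat w_\ell|/2\le|q_\ell(0)|\le2|\hat w_\ell|$. By (18), $\Omega$ contains at least $\beta n/8$ strong frequencies. So at least $\beta n/16$ of the numbers $|q_\ell(0)|$, $\ell\in\Omega$, are at least $1/(4\mu)$, while at most $\beta n/32$ exceed $2$. Hence $2\le R\le16\mu$.

*The residual at the solution.* Fix $p\in\mathcal P$, and put $v=p^\star-p$ and $\Omega_p=\{\ell\in\Omega:T_\ell(p)\le1/2\}$. We claim that on $\Omega_p$,

$$|\tilde q_\ell(p)-\hat w_\ell|\le CT_\ell(v),\qquad|\tilde q_\ell(p)(1-a_\ell^*v)-\hat w_\ell|\le CT_\ell(v)\big(T_\ell(v)+T_\ell(p)\big). \tag{20}$$

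If $T_\ell(v)\le c_0$, Lemma 8 shows that $|q_\ell(p)|\le2$. There is then no clipping, and both bounds follow from that lemma. If $T_\ell(v)>c_0$, both follow from $|\tilde q_\ell(p)|\le16\mu$ and $|a_\ell^*v|\le T_\ell(v)$.

Now use (17), (20), the Cauchy–Schwarz inequality and $\|v\|\le2E$. The objective of (5) at the feasible point $(p^\star,h^\star)$ is at most $Cn(\Lambda E\|v\|+\nu)$.

*Comparison.* The objective at a minimizer $(p',h')$ is no larger. Subtracting the two residuals gives

$$\sum_{\ell\in\Omega_p}\big|\tilde q_\ell(p)\,a_\ell^*v'-b_\ell^*(h'-h^\star)\big|\le Cn(\Lambda E\|v\|+\nu).$$

Replace $\tilde q_\ell(p)$ by $\hat w_\ell$. By (17) and (20), this changes the left side by at most $Cn\Lambda\|v\|\|v'\|\le Cn\Lambda E\|v\|$. After the replacement, (18) and (19) bound the left side below by $cn\lambda(v')\|v'\|$. This proves (12). ∎

## 5 Supporting lemmas

Constants in this section are absolute unless indicated.

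**Lemma 5.** *Let $z,m\in\mathbb C^N$ be unit vectors, let $d=d(z,m)$, and let $c\sim\mathcal{CN}(0,I)$. Put $x=c^*z$ and $\Delta=\log|c^*m|-\log|x|$. Then $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le Cd^2\log(\mathrm e/d)$.*

*Suppose also that $m$ is parallel to $z+p$, where $p\perp z$ and $0<s=\|p\|\le1$. Put $\xi=c^*p/s$. Then*

$$\mathbb E\big[\Delta^2|\xi|\big]\le Cs^2\log(\mathrm e/s),\qquad\mathbb E[\Delta\bar\xi\mid x]=\frac s{2x}\big(1-\mathrm e^{-|x|^2/s^2}\big).$$

*Proof.* The two logarithms in $\Delta$ have the same law and finite variance. This gives $\mathbb E\Delta=0$, and it gives the variance bound when $d>1/\sqrt2$. The case $d=0$ is trivial. In the remaining case $d\le s\le\min\{1,\sqrt2\,d\}$, the variables $x$ and $\xi$ are independent $\mathcal{CN}(0,1)$, and

$$\Delta=\log|1+s\xi/x|-\tfrac12\log(1+s^2).$$

For every $a\ne0$,

$$\mathbb E\log^2|1+a/x|\le C|a|^2\log(\mathrm e+1/|a|).$$

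Indeed, the region $|x|\le2|a|$ contributes at most $C|a|^2$, by scaling and because $x$ has bounded density. Elsewhere the integrand is at most $4|a|^2/|x|^2$. Take $a=s\xi$ and integrate in $\xi$, with weight $1$ or $|\xi|$. This proves both moment bounds.

For the identity, average over the phase of $\xi$, using $\log|1+a|=\operatorname{Re}\sum_{k\ge1}(-1)^{k+1}a^k/k$ for $|a|<1$. The average of $\bar\xi\log|x+s\xi|$ is $s|\xi|^2/(2x)$ if $s|\xi|<|x|$, and $\bar x/(2s)$ if $s|\xi|>|x|$. In both cases it equals $\frac s{2x}\min\{|\xi|^2,|x|^2/s^2\}$. Finally, $\mathbb E\min\{|\xi|^2,t\}=1-\mathrm e^{-t}$. ∎

**Lemma 6.** *Let $0<\eta<1$.*

*(a) For every unit vector $u$, $d(Q_\eta(u),u)\le\eta$.*

*(b) For $k\ge1$, $Q_\eta$ takes at most $(Ck)^{2N}$ values on $\{u:d(u,m_i)\le k\eta\}$.*

*(c) The set $\mathcal Z_\varepsilon$ has at most $\mathrm e^{C(\theta)rN}$ elements.*

*Proof.* Rounding moves a vector by at most $\eta/\sqrt2$, which gives (a).

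For (b), put $t=k\eta$ and let $u$ be already rotated, so that $u[j]\ge N^{-1/2}$ for some coordinate $j$. There is a phase $\varphi$ with $\|u-\mathrm e^{\mathrm i\varphi}m_i\|\le2t$. Looking at coordinate $j$ confines $\varphi$ to an arc of length $Ct\sqrt N$ that depends only on $j$ and $m_i$. The rotated vectors are therefore covered by $CN^{3/2}$ balls of radius $3t$.

Each rounding cell has volume $(\eta^2/N)^N$. A cell that meets one of these balls lies in the concentric ball of radius $5t$, whose volume is at most $(25\pi\mathrm e\,t^2/N)^N$. Comparing volumes gives (b).

For (c), take $\eta=\theta\varepsilon$ and $k_i=1+\lfloor d(z_i,m_i)/\eta\rfloor$. By the Cauchy–Schwarz inequality, $\sum k_i\le Mr$ with $M=1+2/\theta$. There are at most $2^{Mr}$ such sequences of positive integers. By (b) and the arithmetic–geometric mean inequality, each accounts for at most $\prod_i(Ck_i)^{2N}\le(CM)^{2rN}$ tuples. ∎

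**Lemma 7.** *Let $x_1,\dots,x_r$ be independent $\mathcal{CN}(0,1)$ variables. Let $\pi_i\ge0$ sum to $1$, and put $\pi_*=\max\pi_i$. With probability at least $3/4$,*

$$\sum_i\pi_i|x_i|^{-2}\ge\frac{1+\log(1/\pi_*)}{20}.$$

*Proof.* By convexity the sum is at least $(\sum\pi_i|x_i|^2)^{-1}$. By Markov's inequality, this is at least $1/4$ with probability at least $3/4$.

The sum is also at least $Y=\sum\pi_i\min\{|x_i|^{-2},1/\pi_*\}$. From $1/(1+t)\le\mathbb P\{|x_i|^{-2}>t\}\le1/t$ we get

$$\mathbb EY\ge\log(1/\pi_*),\qquad\operatorname{Var}Y\le\frac2{\pi_*}\sum\pi_i^2\le2.$$

So $Y\ge\log(1/\pi_*)-3$ with probability at least $7/9$. Use the first bound if $\log(1/\pi_*)\le4$, and the second otherwise. ∎

**Lemma 8.** *For $u\in\mathbb C^r$ let $T(u)=|\sum u_i|+\|u\|$. There is $c_0\in(0,1/2]$ such that if $T(u)\le1/2$ and $T(v)\le c_0$, then $\Pi=\prod_i\frac{1+u_i+v_i}{1+u_i}$ satisfies*

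$$\Big|\Pi-1-\sum_iv_i\Big|\le CT(v)\big(T(v)+T(u)\big),\qquad|\Pi-1|\le\min\{CT(v),1/2\}.$$

*Proof.* Put $t_i=v_i/(1+u_i)$, so that $\Pi=\prod(1+t_i)$. Then $\|t\|\le2\|v\|$ and $\sum|t_i-v_i|\le2\|u\|\|v\|$. In particular $|\sum t_i|\le T(v)$. For small $c_0$,

$$\Pi=\exp\Big(\sum t_i+O(\|t\|^2)\Big)=1+\sum t_i+O\big(T(v)^2\big).$$

Replacing $\sum t_i$ by $\sum v_i$ gives the first bound. The second follows after decreasing $c_0$ if necessary. ∎
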